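# Partial perturbations and the convergence rate of the alternating direction method of multipliers: a trichotomy and a law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds imply linear convergence of the alternating direction method of multipliers (ADMM), but they are usually verified through special structure of the objective. We allow arbitrary convex objectives and ask which part of the data must be generic. The linear cost and the right-hand side of $Ax+By=b$ are perturbed by a vector from a subspace $L$. For $A$ of full column rank and $B$ invertible, we show that there are exactly three cases, separated by a linear-algebraic test on $L$. In the first, the ADMM converges linearly for almost every perturbation admitting a KKT point. In the second, for almost every such perturbation, the error bound holds up to the factor $\sqrt{\log(1/\rho)\log\log\log(1/\rho)}$ at residual $\rho$, and accuracy $\varepsilon$ takes $O(\log^2(1/\varepsilon)\log\log\log(1/\varepsilon))$ iterations. On a suitable convex problem, both orders are attained in the limsup sense at almost every perturbation. In the third case, convergence can be arbitrarily slow for every perturbation. The upper bounds have instance-dependent constants, need no rank assumptions, and extend to $C^2$ families of perturbations. For semialgebraic convex objectives the logarithmic loss disappears.

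**Key words.** convex programming, alternating direction method of multipliers, partial error bound, calmness, generic convergence rate, law of the iterated logarithm

**AMS subject classifications.** 90C25, 90C31, 49J53, 65K05

## 1. Introduction

Consider the convex program

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, and $f,g$ are closed proper convex functions. Set constraints are absorbed into $f$ and $g$. For $p=(p_1,p_2,p_3)$, the canonically perturbed problem is

$$\min\ f(x)+g(y)-\langle p_1,x\rangle-\langle p_2,y\rangle\quad\text{s.t.}\quad Ax+By=b+p_3. \tag{1.2}$$

Given $\beta>0$ and $D\succeq0$, the proximal version of the ADMM for (1.2) is

$$\begin{cases}
x^{k+1}\in\arg\min_x\ f(x)-\langle p_1+A^T\lambda^k,x\rangle+\frac\beta2\|Ax+By^k-b-p_3\|^2+\frac12\|x-x^k\|_D^2,\\
y^{k+1}\in\arg\min_y\ g(y)-\langle p_2+B^T\lambda^k,y\rangle+\frac\beta2\|Ax^{k+1}+By-b-p_3\|^2,\\
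\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b-p_3).
\end{cases}\tag{1.3}$$

We call (1.3) the PADMM and reserve the name ADMM for $D=0$. With $w=(x,y,\lambda)$, the set of Karush–Kuhn–Tucker (KKT) points of (1.2) is

$$S(p)=\{w:\ p_1+A^T\lambda\in\partial f(x),\ \ p_2+B^T\lambda\in\partial g(y),\ \ Ax+By=b+p_3\}.$$

Calmness of $S$, also called the full error bound, implies linear convergence of (1.3). It holds when the subdifferentials are polyhedral [23], and related results for conic programs use strict complementarity [6, 11]. For averaged iterations, error bounds are also necessary for linear convergence in a suitable uniform sense [13, 20]. Liu, Yuan, Zeng, and Zhang [12] observed that the iterates of (1.3) leave the second KKT inclusion unperturbed. They deduced that a *partial* error bound, namely calmness along the subspace $\{p_2=0\}$, is enough. They left the search for verifiable sufficient conditions as future work.

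Genericity provides error bounds without structural assumptions. The mapping $S$ is maximal monotone, so Mignot's theorem [15] makes it calm at almost every point of its domain. More detailed generic properties are known for semidefinite and semialgebraic problems [1, 8], and there are quantitative results for random linear programs and perturbed matrix games [21, 2]. However, Mignot's theorem requires all components of $p$ to vary independently. If some data are fixed, or if the cost and the right-hand side depend on common parameters, then $p$ may be confined to a null set.

This leads us to combine genericity with the partial perturbations of [12].

> *For which subspaces $L$ does the ADMM converge linearly on every convex problem, for almost every $p\in L$? What happens for the other subspaces?*

Section 2 sorts subspaces into three types by a test that involves only $A$, $B$, and $L$. When $A$ has full column rank and $B$ is invertible, the type determines the worst almost-everywhere behavior. The table gives the number of iterations needed for accuracy $\varepsilon$, provided a KKT point exists. Constants depend on the problem, $p$, $\beta$, and the starting point.

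| Type of $L$ | Arbitrary convex $f,g$ | Semialgebraic convex $f,g$ |
|---|---|---|
| I | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| II | $O(\log^2\frac1\varepsilon\,\log\log\log\frac1\varepsilon)$, and this is sharp | $O(\log\frac1\varepsilon)$ |
| III | can be arbitrarily slow | linear convergence can fail |

For example, let $A=B=I$ and $p=(Pv,0,v)$ with $v\in\mathbb R^m$. The type is I if $P+P^T$ is definite, III if $P$ is singular, and II otherwise. Thus replacing $P=\operatorname{diag}(1,1)$ by $\operatorname{diag}(1,-1)$ changes the guaranteed error after $k$ steps from $e^{-\gamma k}$ to $e^{-\gamma\sqrt{k/\log\log k}}$.

In section 3 we prove a rigidity property of the optimal value of (1.2). An estimate on a thin set of perturbations forces this value to be affine in the cost and in the right-hand side separately, up to a second-order error. Only the mixed second derivative remains uncontrolled.

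In section 4 we show that this mixed derivative behaves like a martingale across dyadic scales, which gives the upper bounds for arbitrary $A$ and $B$. The martingale method is borrowed from the laws of the iterated logarithm for Bloch and Zygmund functions of Makarov [14] and Anderson and Pitt [3]. We also treat semialgebraic problems, for which the dependence between cost and right-hand side may be arbitrary.

In section 5 we construct matching examples for every subspace of type II or III. Section 6 states the resulting classification and discusses the updating order, and section 7 concludes.

## 2. Preliminaries

### 2.1. Notation and the three types

Put $n=n_1+n_2$, $u=(x,y)$, $F(u)=f(x)+g(y)$, and $M=[A\ \ B]$. We write $w=(u,\lambda)$ and $p=(c,r)$, where $c=(p_1,p_2)$ and $r=p_3$. The closed ball of radius $\rho$ about $p$ is $\mathcal B_\rho(p)$. "Almost every" refers to Lebesgue measure on the relevant subspace or parameter set. The constant $C$ may change from line to line but never depends on the scale or the iteration counter.

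For a subspace $L\subset\mathbb R^{n+m}$ and a vector $d=(d_u,d_\lambda)$ with $d_u=(d_x,d_y)$, define

$$Z(L)=\{d\in L^\perp:\ Md_u=0\},\qquad q(d)=\langle Ad_x,d_\lambda\rangle .$$

A nonzero vector $d$ is called *pure* if $d_u=0$ or $d_\lambda=0$. Every pure vector has $q(d)=0$.

**Definition 2.1.** The subspace $L$ is of

- *type I* if $q(d)\neq0$ for all nonzero $d\in Z(L)$;
- *type II* if $Z(L)$ contains a nonzero $d$ with $q(d)=0$, but no pure vector;
- *type III* if $Z(L)$ contains a pure vector.

Type I means that the quadratic form $q$ is definite on $Z(L)$, or that $Z(L)=\{0\}$. Type III is detected by two rank computations.

**Example 2.2.** For the subspace $\{p_2=0\}$ of [12], we have $Z(L)=\{(0,d_y,0):Bd_y=0\}$. It is of type I if $B$ has full column rank and of type III otherwise. For $A=B=I$ and $L=\{(Pv,0,v)\}$, we have $Z(L)=\{(e,-e,-P^Te)\}$ and $q=-\langle e,Pe\rangle$. This gives the types stated in section 1.

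The following assumption is used only in sections 5 and 6.

**Assumption 2.3.** $A$ has full column rank and $B$ is invertible.

### 2.2. The value function

Let $V(c,r)$ be the optimal value of (1.2). Define

$$\mathcal C=\operatorname{dom}F^*+\operatorname{range}M^T,\qquad \mathcal R=M\operatorname{dom}F-b,\qquad \Omega=\operatorname{int}\mathcal C\times\operatorname{int}\mathcal R .$$

The sets $\mathcal C$ and $\mathcal R$ are convex, so their boundaries are null sets.

**Lemma 2.4.** *We have $\Omega\subset\operatorname{dom}S\subset\mathcal C\times\mathcal R$, and $V$ is finite on $\Omega$. If $(u,\lambda)\in S(c,r)$, then for all $c'$ and $r'$,*

$$V(c',r)\le V(c,r)-\langle u,c'-c\rangle,\qquad V(c,r')\ge V(c,r)+\langle\lambda,r'-r\rangle. \tag{2.1}$$

*Proof.* The KKT system reads $c+M^T\lambda\in\partial F(u)$, $Mu=b+r$. It implies $(c,r)\in\mathcal C\times\mathcal R$. The subgradient inequality shows that $u$ is optimal and gives the second part of (2.1). The first part holds because $u$ remains feasible when the cost changes.

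Weak duality gives $V(c,\cdot)>-\infty$ for $c\in\mathcal C$, so $V$ is finite on $\mathcal C\times\mathcal R$. Let $(c,r)\in\Omega$. The function $-V(\cdot,r)$ is the conjugate of $F$ plus the indicator of $\{Mu=b+r\}$. It has a subgradient $u$ at $c$, and this $u$ solves (1.2). The convex function $V(c,\cdot)$ has a subgradient $\lambda$ at $r$. Hence, for all $u'$,

$$F(u')-\langle c,u'\rangle\ge V(c,Mu'-b)\ge F(u)-\langle c,u\rangle+\langle\lambda,M(u'-u)\rangle .$$

Thus $(u,\lambda)\in S(c,r)$. ∎

Since $S$ is maximal monotone, it has closed convex values and is locally bounded on $\Omega$. Let $s(p)$ denote the element of least norm in $S(p)$. The selection $s$ is Borel, being the pointwise limit of the Yosida approximations. See [17, Chapter 12] for these facts.

### 2.3. From error bounds to iteration counts

For $p\in\operatorname{dom}S$ and small $\rho>0$, set

$$\omega_p(\rho)=\sup\{\|w'-w\|:\ w\in S(p),\ w'\in S(p'),\ \|p'-p\|\le\rho\},$$

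$$\ell(\rho)=\sqrt{\log(1/\rho)\,\log\log\log(1/\rho)} .$$

If $\omega_p(\rho)\to0$ as $\rho\downarrow0$, then $S(p)$ is a singleton $\{w^*\}$. If $\omega_p(\rho)=O(\rho)$, then (1.2) satisfies the full error bound of [12].

For a sequence generated by (1.3), let $N(\varepsilon)$ be the least $k$ such that $\|w^i-w^*\|\le\varepsilon$ for all $i\ge k$. By *linear convergence* we mean R-linear convergence, that is, $N(\varepsilon)=O(\log(1/\varepsilon))$.

**Lemma 2.5.** *Let $\chi\equiv1$ or $\chi=\ell$, and suppose that $\omega_p(\rho)=O(\rho\chi(\rho))$. Then every sequence generated by the PADMM (1.3) satisfies*

$$N(\varepsilon)=O\big(\chi(\varepsilon)^2\log(1/\varepsilon)\big).$$

*Proof.* Put $H=\operatorname{diag}(D,\beta B^TB,\beta^{-1}I)$, $E_k=\|w^k-w^*\|_H$, and $\Delta_k=\|w^k-w^{k+1}\|_H$. The optimality conditions of the subproblems give $w^{k+1}\in S(p+\pi^k)$, where

$$\pi^k=\big(D(x^k-x^{k+1})-\beta A^TB(y^k-y^{k+1}),\ 0,\ \beta^{-1}(\lambda^k-\lambda^{k+1})\big).$$

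We use the standard estimates $\|\pi^k\|\le C\Delta_k$ and $E_{k+1}^2\le E_k^2-\Delta_k^2$ for $k\ge1$; see [10] and [12, Proposition 2.2 and Lemmas 3.8, 3.9]. They imply $\Delta_k\to0$. For large $k$ it follows that

$$\|w^{k+1}-w^*\|\le C\Delta_k\chi(\Delta_k)\le C\Delta_k^{1/2}, \tag{2.2}$$

where the middle term is read as zero if $\Delta_k=0$.

Let $j$ be large and $2^{-j-1}<E_{k+1}\le E_k\le2^{-j}$. Then (2.2) gives $\Delta_k\ge4^{-j}/C$, so $\chi(\Delta_k)\le C\chi(2^{-j})$. Using (2.2) again, we get $\Delta_k\ge2^{-j}/(C\chi(2^{-j}))$. The sum of $\Delta_k^2$ over these $k$ is at most $4^{-j}$, so there are $O(\chi(2^{-j})^2)$ of them.

Consequently $E_k\le2^{-J}$ after $O(J\chi(2^{-J})^2)$ iterations. Since $\Delta_k\le E_k$, the claim follows from (2.2) with $J=2\log_2(1/\varepsilon)+O(1)$. ∎

## 3. From partial to full perturbations

We first identify thin sets of perturbations that control $S$ on a whole neighborhood.

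**Definition 3.1.** A set $\Lambda\subset\Omega$ is *ample* at $\bar p=(\bar c,\bar r)\in\Lambda$ if there is $a\ge1$ with the following two properties.

- For each $c$ near $\bar c$, some point $(c,r_c)\in\Lambda$ lies within $a\|c-\bar c\|$ of $\bar p$.
- For each $r$ near $\bar r$, some point $(c_r,r)\in\Lambda$ lies within $a\|r-\bar r\|$ of $\bar p$.

For instance, when $n=m$, the graph of an invertible linear map is ample at each of its points in $\Omega$.

**Theorem 3.2.** *Let $\Lambda$ be ample at $\bar p$, and suppose that for small $\rho$,*

$$\langle s(p)-s(p'),p-p'\rangle\le C\rho^2\qquad\forall\,p,p'\in\Lambda\cap\mathcal B_\rho(\bar p). \tag{3.1}$$

*Then $S(\bar p)$ is a singleton $\{(\bar u,\bar\lambda)\}$. Moreover, for each small $\rho$ there is a matrix $W_\rho\in\mathbb R^{m\times n}$ such that*

$$u-\bar u=-W_\rho^T(r-\bar r)+O(\rho),\qquad \lambda-\bar\lambda=W_\rho(c-\bar c)+O(\rho), \tag{3.2}$$

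*uniformly over all $(c,r)\in\mathcal B_\rho(\bar p)$ and $(u,\lambda)\in S(c,r)$.*

*Proof.* Let $Q=\mathcal B_{2\rho}(\bar c)\times\mathcal B_{2\rho}(\bar r)$. Fix choices of $r_c$ and $c_r$ as in Definition 3.1. For $(c,r)\in Q$, write $s(c,r_c)=(u_c,\lambda_c)$ and $s(c_r,r)=(u_r,\lambda_r)$. By (2.1),

$$V^-(c,r):=V(c,r_c)+\langle\lambda_c,r-r_c\rangle\ \le\ V(c,r)\ \le\ V(c_r,r)-\langle u_r,c-c_r\rangle=:V^+(c,r).$$

The function $V^-$ is affine in $r$, and $V^+$ is affine in $c$. Applying (2.1) at the opposite corner $(c_r,r_c)$ gives

$$V(c_r,r)+\langle\lambda_r,r_c-r\rangle\le V(c_r,r_c)\le V(c,r_c)-\langle u_c,c_r-c\rangle .$$

This bounds $V(c_r,r)-V(c,r_c)$ from above. Together with (3.1) at radius $2a\rho$, it yields

$$V^+-V^-\le\langle u_c-u_r,c-c_r\rangle+\langle\lambda_c-\lambda_r,r_c-r\rangle=O(\rho^2)\quad\text{on }Q. \tag{3.3}$$

Let $I_1$ denote affine interpolation in the variable $c$ at the nodes $\bar c,\bar c+\rho e_1,\dots,\bar c+\rho e_n$. Define $I_2$ in the same way for $r$. In the supremum norm on $Q$, both operators are bounded independently of $\rho$. Since $I_1V^+=V^+$ and $I_2V^-=V^-$, estimate (3.3) shows that $V-I_1V$ and $V-I_2V$ are $O(\rho^2)$. Hence $T=I_1I_2V$ satisfies

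$$V-T=(V-I_1V)+I_1(V-I_2V)=O(\rho^2)\quad\text{on }Q.$$

The function $T$ is affine in each variable separately. It is therefore the sum of an affine function and a term $\langle W_\rho(c-\bar c),r-\bar r\rangle$.

Now let $(c,r)\in\mathcal B_\rho(\bar p)$ and $(u,\lambda)\in S(c,r)$. Use (2.1) with $c'=c+\rho e$ and $r'=r+\rho e'$, for arbitrary unit vectors $e$ and $e'$. Replacing $V$ by $T$, we obtain

$$u=-\nabla_cT(c,r)+O(\rho),\qquad \lambda=\nabla_rT(c,r)+O(\rho).$$

At $\bar p$ this shows that $S(\bar p)$ has diameter $O(\rho)$ for every small $\rho$, so it is a singleton. Subtracting the relations at $\bar p$ from those at $(c,r)$ gives (3.2). ∎

**Corollary 3.3.** *If $\Lambda$ is ample at $\bar p$ and $\|s(p)-s(\bar p)\|=O(\|p-\bar p\|)$ for $p\in\Lambda$ near $\bar p$, then $\omega_{\bar p}(\rho)=O(\rho)$.*

*Proof.* The hypothesis implies (3.1). For a unit vector $e$, apply (3.2) at $(c,r_c)$ with $c=\bar c+\rho e/a$. This gives $W_\rho e=O(1)$, uniformly in $e$. Thus $W_\rho$ is bounded, and (3.2) proves the claim. ∎

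So a partial error bound of this form on an ample set already implies the full one. The weaker condition (3.1) does not obviously bound $W_\rho$, because the linear map in (3.2) is skew-symmetric and contributes nothing to the inner product. Its advantage is that it holds almost everywhere, as we show next.

## 4. Error bounds for almost every partial perturbation

In this section $A$ and $B$ are arbitrary.

### 4.1. Arbitrary convex objectives

We treat smooth families of perturbations. A subspace corresponds to a linear parametrization.

**Theorem 4.1.** *Let $f,g$ be closed proper convex functions, let $\Theta\subset\mathbb R^l$ be open, and let $\Phi:\Theta\to\mathbb R^{n+m}$ be of class $C^2$. Suppose that $L_\theta=\operatorname{range}\Phi'(\theta)$ is of type I or II for every $\theta$. Then, for almost every $\theta$ such that $p=\Phi(\theta)\in\operatorname{dom}S$, the following hold.*

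1. *The KKT point is unique and $\omega_p(\rho)=O(\rho\ell(\rho))$. Every PADMM sequence satisfies*
$$N(\varepsilon)=O\big(\log^2(1/\varepsilon)\log\log\log(1/\varepsilon)\big).$$
2. *If $L_\theta$ is of type I, then $\omega_p(\rho)=O(\rho)$ and every PADMM sequence converges linearly.*

*Proof.* By Lemma 2.5, it suffices to prove the bounds on $\omega_p$.

*Step 1: reductions.* For $\mu\in\mathbb R^m$ we have $S(c+M^T\mu,r)=S(c,r)-(0,\mu)$, so this shift does not change $\omega_p$. By Fubini's theorem we may replace $\Phi$ by the map $(\theta,\mu)\mapsto\Phi(\theta)+(M^T\mu,0)$. This leaves $Z(L_\theta)$ unchanged and makes it equal to $L_\theta^\perp$.

Write $\Phi=(\Phi_c,\Phi_r)$. The absence of pure vectors now says that $\Phi_c$ and $\Phi_r$ are submersions. The preimages of the boundaries of $\mathcal C$ and $\mathcal R$ are therefore null. By Lemma 2.4, it is enough to consider a closed cube $Q_0\subset\Phi^{-1}(\Omega)$. On $Q_0$ the function $\sigma=s\circ\Phi$ is bounded and Borel.

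*Step 2: condition (3.1) holds almost everywhere.* Define $G(\theta)=\Phi'(\theta)^T\sigma(\theta)$. Taylor expansions of $\Phi$ at $\theta$ and at $\theta'$ give

$$0\le\langle\sigma(\theta)-\sigma(\theta'),\Phi(\theta)-\Phi(\theta')\rangle=\langle G(\theta)-G(\theta'),\theta-\theta'\rangle+O(\|\theta-\theta'\|^2). \tag{4.1}$$

Thus $G+CI$ is monotone on $Q_0$ for some $C$. Mignot's theorem states that a maximal monotone mapping is differentiable at almost every interior point of its domain [15], [17, Theorem 12.65]. Applied to a maximal extension of $G+CI$, it shows that $G$ is differentiable almost everywhere in $Q_0$.

Fix an interior point $\bar\theta$ of differentiability, and put $\bar p=\Phi(\bar\theta)$ and $\bar w=\sigma(\bar\theta)$. The expression in (4.1) is $O(\rho^2)$ for $\theta,\theta'\in\mathcal B_\rho(\bar\theta)$. Choose local $C^1$ right inverses of $\Phi_c$ and $\Phi_r$ through $\bar\theta$, and let $\Lambda$ be the image under $\Phi$ of the union of their ranges. Then $\Lambda$ is ample at $\bar p$. Each point of $\Lambda\cap\mathcal B_\rho(\bar p)$ equals $\Phi(\theta)$ for some $\theta$ with $\|\theta-\bar\theta\|\le C\rho$. Hence (3.1) holds, and so does (3.2).

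*Step 3: a martingale.* For a closed dyadic subcube $Q$ of $Q_0$ with outer normal $\nu$, define the matrix

$$X(Q)=\frac1{|Q|}\int_{\partial Q}\sigma\,\nu^T\,d\mathcal H^{l-1}.$$

Almost every $\theta$ lies in exactly one cube $Q_j(\theta)$ of each generation $j$. Put $X_j(\theta)=X(Q_j(\theta))$. When a cube is subdivided, the integrals over interior faces cancel. Therefore $(X_j)$ is a martingale for normalized Lebesgue measure on $Q_0$. Its increment $X_{j+1}-X_j$ is bounded in norm by

$$b_j(\theta)=\max\{\|X(Q')-X(Q_j(\theta))\|:\ Q'\text{ is a child of }Q_j(\theta)\},$$

and $b_j$ is constant on each cube of generation $j$.

Let $\bar\theta$ be as in Step 2. Take $\rho_j=C_12^{-j}$, with $C_1$ so large that $\Phi(Q_j(\bar\theta))\subset\mathcal B_{\rho_j}(\bar p)$ for all $j$. Let $J_j$ be the linear map

$$J_j(c,r)=(-W_{\rho_j}^Tr,\ W_{\rho_j}c).$$

Local boundedness of $S$ and (3.2) give $\rho_j\|J_j\|=O(1)$. The Taylor remainder of $\Phi$, multiplied by $J_j$, is thus $O(\rho_j)$, and

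$$\sigma(\theta)=\bar w+J_j\Phi'(\bar\theta)(\theta-\bar\theta)+O(2^{-j})\qquad\forall\,\theta\in Q_j(\bar\theta).$$

For an affine function, the normalized boundary integral equals its derivative. Consequently

$$X(Q')=J_j\Phi'(\bar\theta)+O(1) \tag{4.2}$$

when $Q'$ is $Q_j(\bar\theta)$ or any of its children. In particular, $\sup_jb_j<\infty$ almost everywhere.

*Step 4: proof of assertion 1.* For a positive integer $K$, let $Y_j$ be any fixed entry of

$$\sum_{i<j}(X_{i+1}-X_i)\mathbf 1_{\{b_i\le K\}}.$$

This is a martingale with increments bounded by $K$. The maximal Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\max_{j\le2^i}|Y_j|>2K\sqrt{2^i\log i}\Big)\le2i^{-2}.$$

By the Borel–Cantelli lemma, $Y_j=O(\sqrt{j\log\log j})$ almost everywhere. Taking the union over $K$ of the sets $\{\sup_jb_j\le K\}$, we obtain the same bound for $X_j$.

By (4.2), this bound also holds for $W_{\rho_j}\Phi_c'(\bar\theta)$. Since $\Phi_c'(\bar\theta)$ is surjective, $\|W_{\rho_j}\|=O(\sqrt{j\log\log j})$. Now (3.2) and the monotonicity of $\omega_{\bar p}$ give $\omega_{\bar p}(\rho)=O(\rho\ell(\rho))$.

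*Step 5: proof of assertion 2.* Let $\bar\theta$ be as in Step 2, with $L_{\bar\theta}$ of type I. By Corollary 3.3, it suffices to show that $\|\sigma(\theta)-\bar w\|=O(\|\theta-\bar\theta\|)$.

Suppose otherwise. Then there are $\theta^j\to\bar\theta$ such that, with $w^j=\sigma(\theta^j)$ and $t_j=\|w^j-\bar w\|$,

$$\|\theta^j-\bar\theta\|=o(t_j),\qquad (w^j-\bar w)/t_j\to d\ne0 .$$

Differentiability of $G$ gives $\Phi'(\bar\theta)^T(w^j-\bar w)=O(\|\theta^j-\bar\theta\|)$. Hence $d\in L_{\bar\theta}^\perp=Z(L_{\bar\theta})$. Monotonicity of $\partial f$ gives

$$\langle x^j-\bar x,\ A^T(\lambda^j-\bar\lambda)+o(t_j)\rangle\ge0,$$

so $\langle Ad_x,d_\lambda\rangle\ge0$. In the same way, $\langle Bd_y,d_\lambda\rangle\ge0$. These two numbers add up to $\langle Md_u,d_\lambda\rangle=0$. Thus $q(d)=0$, which contradicts type I. ∎

### 4.2. Semialgebraic objectives

For semialgebraic problems, the exceptional costs and the exceptional right-hand sides can be specified separately. The dependence between the two then becomes irrelevant.

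**Theorem 4.2.** *Let $f,g$ be closed, proper, convex, and semialgebraic. There are semialgebraic null sets $\mathcal N_c\subset\mathbb R^n$ and $\mathcal N_r\subset\mathbb R^m$ such that $\omega_p(\rho)=O(\rho)$ whenever $p=(c,r)\in\operatorname{dom}S$, $c\notin\mathcal N_c$, and $r\notin\mathcal N_r$.*

*Consequently, provided a KKT point exists, every PADMM sequence converges linearly in each of the following situations:*

1. *almost surely, for any joint law of $(c,r)$ whose two marginals are absolutely continuous;*
2. *for almost every $p$ in a subspace of type I or II.*

*Proof.* The selection $s$ and the set $\Sigma=\{p\in\Omega:\omega_p(\rho)\ne O(\rho)\}$ are semialgebraic, by the Tarski–Seidenberg theorem. By analytic cell decomposition [4, 9], $\Sigma$ is a finite union of connected semialgebraic analytic manifolds, on each of which $s$ is analytic. Let $\Lambda$ be one of them.

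Suppose that the projections of $\Lambda$ to $\mathbb R^n$ and to $\mathbb R^m$ both have positive measure. By Sard's theorem and analyticity, each projection is a submersion on a dense open subset of $\Lambda$. At a point $\bar p$ where both are submersions, $\Lambda$ is ample and $s|_\Lambda$ is locally Lipschitz. Corollary 3.3 then contradicts $\bar p\in\Sigma$.

So each cell has at least one null projection. Collect these projections in $\mathcal N_c$ and $\mathcal N_r$, and add the boundaries of $\mathcal C$ and $\mathcal R$, respectively. This proves the first assertion.

The consequences follow from Lemma 2.5. For a subspace, first enlarge it as in Step 1 above, so that it projects onto both factors. ∎

## 5. Sharpness of the upper bounds

Throughout this section, Assumption 2.3 holds, $D=0$, and $b=0$.

### 5.1. Reduction to a recursion in one or two variables

Let $0\ne d\in Z(L)$ satisfy $q(d)=0$. Set

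$$\xi=Bd_y=-Ad_x,\qquad\eta=d_\lambda .$$

Then $\xi\perp\eta$, and $\xi=0$ if and only if $d_u=0$. For $v\in\mathbb R^m$, write

$$v_{[1]}=\langle v,\xi\rangle/\|\xi\|,\qquad v_{[2]}=\langle v,\eta\rangle/\|\eta\|.$$

If $\xi$ or $\eta$ vanishes, the corresponding coordinate is omitted from all formulas below. Let $\Pi$ be the orthogonal projection onto $\{\xi,\eta\}^\perp$.

Let $h$ be a finite convex function and $\Psi$ an everywhere defined single-valued map such that

$$(z_1,z_2)=\Psi(\zeta_1,\zeta_2)\iff(\zeta_1,z_2)\in\partial h(z_1,\zeta_2). \tag{5.1}$$

Thus $\Psi$ is a partial inverse of $\partial h$ in the sense of Spingarn [18]. With $\iota$ denoting an indicator function, define

$$f(x)=\tfrac12\|\Pi Ax\|^2+\iota_{\{\langle\eta,Ax\rangle=0\}},\qquad g(y)=\tfrac12\|\Pi By\|^2+h\big((By)_{[1]},(By)_{[2]}\big). \tag{5.2}$$

Finally, introduce the linear functions

$$\zeta(p)=\Big(\frac{\langle d_u,c\rangle}{\|\xi\|},\ \frac{\langle d_\lambda,r\rangle}{\|\eta\|}\Big),\qquad z(w,p)=\big((By)_{[1]},\ (\lambda+B^{-T}p_2)_{[2]}\big).$$

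**Lemma 5.1.** *For the functions (5.2), every problem (1.2) has a unique KKT point $w^*$, and $z(w^*,p)=\Psi(\zeta(p))$. Along any ADMM sequence, the points $z^k=z(w^k,p)$ satisfy*

$$z^{k+1}=\Psi\big(\zeta(p)+R(z^k-z^{k+1})\big),\qquad R=\operatorname{diag}(\beta,\beta^{-1}). \tag{5.3}$$

*Proof.* Use the variables $X=Ax$ and $Y=By$. Choose $v,v'$ with $A^Tv=p_1$ and $B^Tv'=p_2$. Then $\zeta(p)=(v'_{[1]}-v_{[1]},\,r_{[2]})$. Since $\xi\in\operatorname{range}A\cap\eta^\perp$, the admissible values of $X$ form the subspace

$$\operatorname{span}\{\xi\}\oplus(\operatorname{range}A\cap\operatorname{range}\Pi).$$

Both the problem and the iteration therefore split into a part in $\operatorname{range}\Pi$ and a part in $\operatorname{span}\{\xi,\eta\}$.

The first part is a strongly convex quadratic program in which $\Pi Y$ has no constraint other than the coupling equation. It has a unique solution and a unique multiplier. The KKT system of the second part is

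$$X_{[2]}=0,\quad X_{[1]}+Y_{[1]}=r_{[1]},\quad Y_{[2]}=r_{[2]},\quad\lambda_{[1]}=-v_{[1]},$$

$$\big((\lambda+v')_{[1]},(\lambda+v')_{[2]}\big)\in\partial h(Y_{[1]},Y_{[2]}). \tag{5.4}$$

By (5.1), this system has exactly one solution, and it satisfies $z=\Psi(\zeta(p))$.

In the iteration, the $x$-step gives $X^{k+1}_{[2]}=0$ and $\beta(X^{k+1}+Y^k-r)_{[1]}=(\lambda^k+v)_{[1]}$. The multiplier update then yields

$$\lambda^{k+1}_{[1]}=-v_{[1]}+\beta(z_1^k-z_1^{k+1}),\qquad Y^{k+1}_{[2]}=r_{[2]}+\beta^{-1}(z_2^k-z_2^{k+1}).$$

The $y$-step says that $w^{k+1}$ satisfies (5.4). Substituting the last two identities and using (5.1) gives (5.3). ∎

### 5.2. Subspaces of type II

It is classical that bounds on the pure second derivatives of a function do not bound its mixed derivative [5]. We need a version in which the mixed derivative is unbounded at almost every point of a prescribed line. Put

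$$s_j(t)=\sum_{i=0}^{j-1}\cos(2^it).$$

**Lemma 5.2.** *For any $\mu_1,\mu_2>0$, there are $h$ and a continuous $\Psi$ on $\mathbb R^2$ that satisfy (5.1) and*

$$\langle\Psi(\zeta)-\Psi(\zeta'),\zeta-\zeta'\rangle\ge\|\zeta-\zeta'\|^2. \tag{5.5}$$

*Moreover, if $\zeta=(t/\mu_1,-t/\mu_2)$, $j\ge1$, and $2^{-j-1}<\|\delta\|\le2^{-j}$, then*

$$\Psi(\zeta+\delta)-\Psi(\zeta)=\mu_1\mu_2\,s_j(t)\,(\delta_2,-\delta_1)+O(\|\delta\|). \tag{5.6}$$

*Proof.* Let $\varphi$ be a smooth function supported in $[-1,1]$ and equal to one near zero. Define

$$\psi(a_1,a_2)=-\Big(2+\frac{(a_1-a_2)^2}4\Big)\varphi(a_1-a_2)\cos\frac{a_1+a_2}2 .$$

Every derivative of $\psi$ is bounded. On the diagonal, direct differentiation gives

$$\psi_{11}(t,t)=\psi_{22}(t,t)=0,\qquad\psi_{12}(t,t)=\cos t .$$

Hence $|\psi_{11}|+|\psi_{22}|\le C|a_1-a_2|\,\mathbf 1_{\{|a_1-a_2|\le1\}}$.

Set $K_j(a)=\sum_{i=0}^{j-1}4^{-i}\psi(2^ia)$. These functions converge to a $C^1$ function $K$, with $\|\nabla K-\nabla K_j\|_\infty=O(2^{-j})$. Their pure second derivatives are bounded uniformly in $j$, because

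$$\sum_{i\ge0}2^i|a_1-a_2|\,\mathbf 1_{\{2^i|a_1-a_2|\le1\}}\le2 .$$

For large $\Gamma$, the function

$$U(\zeta)=K(\mu_1\zeta_1,-\mu_2\zeta_2)+\Gamma(\zeta_2^2-\zeta_1^2)$$

is therefore $1$-strongly concave in $\zeta_1$ and $1$-strongly convex in $\zeta_2$. Its saddle gradient $\Psi=(-\partial_1U,\partial_2U)$ satisfies (5.5).

Define

$$h(z_1,\zeta_2)=\max_{\zeta_1}\{z_1\zeta_1+U(\zeta_1,\zeta_2)\}.$$

This function is finite and jointly convex. The maximizer is unique and is characterized by $z_1=-\partial_1U(\zeta)$. Danskin's theorem gives $\nabla h(z_1,\zeta_2)=(\zeta_1,\partial_2U(\zeta))$, which is (5.1).

Finally, $\nabla^2K_j(t,t)$ has zero diagonal and off-diagonal entries $s_j(t)$, and the third derivatives of $K_j$ are $O(2^j)$. Taylor's formula for $\nabla K_j$ gives (5.6), with error $O(\|\delta\|+2^j\|\delta\|^2+2^{-j})=O(\|\delta\|)$. ∎

The next lemma follows from classical limit theorems.

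**Lemma 5.3.** *For almost every $t\in\mathbb R$,*

$$\limsup_{J\to\infty}\frac{|s_J(t)|}{\sqrt{J\log\log J}}>0,\qquad
\limsup_{J\to\infty}\frac{\sum_{j\le J}s_j(t)^2}{J^2\log\log J}>0,\qquad
\liminf_{J\to\infty}\frac{\sum_{j\le J}s_j(t)^2}{J^2/\log\log J}>0 .$$

*Proof.* Let $t$ be uniform on $[0,2\pi]$. By the invariance principle for lacunary series [16, Theorem 3.1], the sequence $(s_j)$ can be realized together with a standard Brownian motion $\mathsf B$ so that $s_j=\mathsf B(j/2)+O(j^{1/2-\gamma})$ almost surely, for some $\gamma\in(0,1/2)$. It follows that

$$\sum_{j\le J}s_j^2=2\int_0^{J/2}\mathsf B^2+O(J^{2-\gamma/2}).$$

The first claim is now the usual law of the iterated logarithm. The other two follow from the almost sure identities of Strassen [19] and of Donsker and Varadhan [7]:

$$\limsup_{T\to\infty}\frac{\int_0^T\mathsf B^2}{T^2\log\log T}=\frac8{\pi^2},\qquad\liminf_{T\to\infty}\frac{\log\log T}{T^2}\int_0^T\mathsf B^2=\frac18 .\qquad∎$$

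**Theorem 5.4.** *Let Assumption 2.3 hold and let $L$ be of type II. There are closed proper convex $f,g$ such that (1.2) has a unique KKT point for every $p$ and, for almost every $p\in L$,*

$$\limsup_{\rho\downarrow0}\frac{\omega_p(\rho)}{\rho\ell(\rho)}>0 . \tag{5.7}$$

*For the same $p$, every $\beta>0$, and every starting point outside a proper affine subspace, the ADMM satisfies*

$$\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log^2\frac1\varepsilon\,\log\log\log\frac1\varepsilon}>0,\qquad
\liminf_{\varepsilon\downarrow0}\frac{N(\varepsilon)\log\log\log\frac1\varepsilon}{\log^2\frac1\varepsilon}>0 . \tag{5.8}$$

*Proof.* Choose $0\neq d\in Z(L)$ with $q(d)=0$. Since $d$ is not pure, both $\mu_1=\|\xi\|$ and $\mu_2=\|\eta\|$ are positive. Define $f,g$ by (5.2), with $h$ from Lemma 5.2.

For $p\in L$ we have $\langle d,p\rangle=0$. Hence $\zeta(p)=(t/\mu_1,-t/\mu_2)$, where $t=\langle d_u,c\rangle$. The functional $t$ is not identically zero on $L$, since otherwise $(d_u,0)$ would be a pure vector in $Z(L)$. So Lemma 5.3 applies to $t$ for almost every $p\in L$. Fix such a $p$, and write $\zeta=\zeta(p)$ and $s_j=s_j(t)$.

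For $2^{-j-1}<\|\delta\|\le2^{-j}$, relations (5.5) and (5.6) give

$$C^{-1}(1+|s_j|)\,2^{-j}\le\|\Psi(\zeta+\delta)-\Psi(\zeta)\|\le C(1+|s_j|)\,2^{-j}, \tag{5.9}$$

$$0\le\langle\Psi(\zeta+\delta)-\Psi(\zeta),\delta\rangle\le C\|\delta\|^2 . \tag{5.10}$$

The linear map $\zeta(\cdot):\mathbb R^{n+m}\to\mathbb R^2$ is onto. By Lemma 5.1 and (5.9), we therefore have

$$|s_j|\,2^{-j}\le C\big(\omega_p(C2^{-j})+2^{-j}\big).$$

Together with Lemma 5.3, this proves (5.7).

Let $z^*=\Psi(\zeta)$. The condition $z^0\ne z^*$ excludes a proper affine subspace of starting points, and we assume it from now on. Put $\delta^k=R(z^k-z^{k+1})$ and $E_k=\|z^k-z^*\|_R$. By (5.3),

$$z^{k+1}-z^*=\Psi(\zeta+\delta^k)-\Psi(\zeta).$$

Since $\Psi$ is injective, $z^{k+1}=z^*$ is equivalent to $\delta^k=0$, and either implies $z^k=z^*$. Thus $E_k>0$ and $\delta^k\ne0$ for all $k$. By (5.10),

$$C^{-1}\|\delta^k\|^2\le E_k^2-E_{k+1}^2=\|z^k-z^{k+1}\|_R^2+2\langle z^{k+1}-z^*,\delta^k\rangle\le C\|\delta^k\|^2 . \tag{5.11}$$

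In particular $\delta^k\to0$, and $\tau_k=-\log_2E_k$ increases to infinity.

Fix a large $k$, and let $j$ satisfy $2^{-j-1}<\|\delta^k\|\le2^{-j}$. From (5.9) and (5.11),

$$\tau_{k+1}-\tau_k\le\frac C{(1+|s_j|)^2},\qquad|\tau_{k+1}-j|\le C+\log_2(1+|s_j|).$$

Since $|s_i-s_j|\le|i-j|$, every $\tau\in[\tau_k,\tau_{k+1}]$ satisfies $|s_{\lfloor\tau\rfloor}|\le C(1+|s_j|)$. Therefore

$$\int_{\tau_k}^{\tau_{k+1}}s_{\lfloor\tau\rfloor}^2\,d\tau\le C .$$

Sum these inequalities up to $k=N(\varepsilon)-1$. Because $\tau_{N(\varepsilon)}\ge\log_2(1/\varepsilon)-C$, we get

$$\sum_{j\le\log_2(1/\varepsilon)-C}s_j^2\le C\,(N(\varepsilon)+1).$$

Lemma 5.3 now gives (5.8). ∎

### 5.3. Subspaces of type III

**Theorem 5.5.** *Let Assumption 2.3 hold, let $L$ be of type III, and let $\varepsilon_k>0$ tend to zero. There are closed proper convex $f,g$ with the following property. For every $p\in L$ the KKT point $w^*$ is unique, and for every $\beta>0$ and every starting point outside a proper affine subspace, the ADMM satisfies*

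$$\|w^k-w^*\|\ge\varepsilon_k\quad\text{for all large }k .$$

*There are also semialgebraic convex $f,g$ for which, with the same quantifiers, the convergence is not linear.*

*Proof.* Apply section 5.1 to a pure $d\in Z(L)$. Only one coordinate remains, and $\zeta(p)=0$ on $L$. Any odd increasing homeomorphism $\Psi$ of $\mathbb R$ is admissible in (5.1): take $h'=\Psi^{-1}$ if $\eta=0$, and $h'=\Psi$ if $\xi=0$. Then $z^*=0$, and (5.3) becomes

$$z^k-z^{k+1}=\Psi^{-1}(z^{k+1})/R,\qquad R\in\{\beta,\beta^{-1}\}.$$

Let $z^0\ne0$. By symmetry we may take $z^0>0$, and then $(z^k)$ is positive and decreases to zero.

Choose strictly increasing positive integers $k_j$ such that $\sqrt{\varepsilon_k}\le2^{-j-1}$ for $k\ge k_j$. Choose $\Psi$ with

$$\Psi^{-1}(2^{-j})=\frac{2^{-j}}{j\,k_{j+1}},\qquad j\ge1 .$$

Every step ending below $2^{-j}$ has length at most $2^{-j}/(Rjk_{j+1})$. For large $j$, this gives $z^k\ge2^{-j-1}$ whenever $k\le k_{j+1}$. Hence $z^k\ge\sqrt{\varepsilon_k}$ for $k_j\le k\le k_{j+1}$. Since $z^k\le C\|w^k-w^*\|$, the first assertion follows.

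For the second assertion, take $\Psi(t)=t^{1/3}$. Then $f$ and $g$ are semialgebraic, and $z^{k+1}/z^k\to1$. ∎

## 6. The classification and further discussion

In the next theorem, a convergence statement is said to hold *generically on $L$* if it holds for almost every $p\in L$ with $S(p)\ne\emptyset$, from every starting point.

**Theorem 6.1.** *Let Assumption 2.3 hold, and fix $\beta>0$ and a subspace $L$.*

1. *The ADMM converges linearly, generically on $L$, for every convex problem (1.1) if and only if $L$ is of type I.*
2. *It does so for every semialgebraic convex problem if and only if $L$ is of type I or II.*
3. *Some sequence $\varepsilon_k\to0$ gives a bound $\operatorname{dist}(w^k,S(p))=O(\varepsilon_k)$, generically on $L$, for every convex problem if and only if $L$ is of type I or II.*

*For each of these three properties, the least possible dimension of $L$ is $m$.*

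*Proof.* Sufficiency follows from Theorems 4.1 and 4.2. Necessity follows from Theorems 5.4 and 5.5; for assertion 3, apply the latter to $\sqrt{\varepsilon_k}$.

If $\dim L<m$, some nonzero $(0,d_\lambda)$ is orthogonal to $L$, so $L$ is of type III. On the other hand, consider $L=\{(A^Tv,0,v):v\in\mathbb R^m\}$. Every $d\in Z(L)$ has $d_\lambda=-Ad_x$, so $q(d)=-\|Ad_x\|^2$. By Assumption 2.3 this vanishes only for $d=0$. Thus $L$ is of type I. ∎

**Remark 6.2 (the updating order).** The partial error bounds for the two updating orders can differ [12, section 6], whereas the two schemes are equivalent when one objective is quadratic [22]. Theorem 6.1 holds for both orders.

Indeed, exchanging the blocks only changes the sign of $q$ on $Z(L)$, so section 4 applies to either order. For the examples, update $y$ first, and start from a point with $X^0_{[2]}=0$ and $\lambda^0_{[1]}=-v_{[1]}$, in the notation of Lemma 5.1. Each $x$-step preserves these relations, so $(X^k+Y^k-r)_{[1]}=0$ for $k\ge1$. The $y$-step then shows that $z^k=((r-X^k)_{[1]},(\lambda^k+v')_{[2]})$ satisfies (5.3). The lower bounds follow whenever $z^0\ne z^*$.

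**Remark 6.3 (the role of Assumption 2.3).** The necessity statements can fail if $B$ is not invertible. Take $A=(1,0)^T$, $B=(0,1)^T$, and $L=\{(c,r):r_1+r_2=0\}$, which is of type III. The problem splits into two scalar problems. Lebesgue's differentiation theorem for monotone functions then gives $\omega_p(\rho)=O(\rho)$ for almost every $p\in L\cap\operatorname{dom}S$.

## 7. Conclusions and future work

For $A$ of full column rank and $B$ invertible, we have determined which subspaces of perturbations make the ADMM generically linearly convergent on all convex problems. Between linear and arbitrarily slow convergence there is exactly one further worst-case regime. It is caused by the mixed derivative of the optimal value with respect to the cost and the right-hand side, and its sharp rate is governed by a law of the iterated logarithm. This regime does not occur for semialgebraic objectives.

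Two questions remain open. The first is the exact classification for general $A$ and $B$, where our upper bounds still hold but Remark 6.3 shows that the test must be refined. The second is whether a similar trichotomy holds when the constraint matrices also depend on the parameter.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997), pp. 111–128.

[2] I. Anagnostides and T. Sandholm, *Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis*, arXiv:2410.21636, 2024.

[3] J. M. Anderson and L. D. Pitt, *Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$*, Proc. London Math. Soc., 59 (1989), pp. 558–592.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

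[5] K. de Leeuw and H. Mirkil, *A priori estimates for differential operators in $L_\infty$ norm*, Illinois J. Math., 8 (1964), pp. 112–124.

[6] L. Ding, H. Lu, and J. Yang, *On the local linear convergence of operator splitting methods for conic programming*, arXiv:2608.16054, 2026.

[7] M. D. Donsker and S. R. S. Varadhan, *On laws of the iterated logarithm for local times*, Comm. Pure Appl. Math., 30 (1977), pp. 707–753.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[10] B. S. He and X. M. Yuan, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567–577.

[11] S. Kang, X. Jiang, and H. Yang, *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity*, arXiv:2503.20142, 2025.

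[12] Y. Liu, X. Yuan, S. Zeng, and J. Zhang, *Partial error bound conditions and the linear convergence rate of the alternating direction method of multipliers*, SIAM J. Numer. Anal., 56 (2018), pp. 2095–2123.

[13] D. R. Luke, M. Teboulle, and N. H. Thao, *Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections*, arXiv:1704.08926, 2017.

[14] N. G. Makarov, *Probability methods in the theory of conformal mappings*, Leningrad Math. J., 1 (1990), pp. 1–56.

[15] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[16] W. Philipp and W. Stout, *Almost Sure Invariance Principles for Partial Sums of Weakly Dependent Random Variables*, Mem. Amer. Math. Soc., no. 161, 1975.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

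[18] J. E. Spingarn, *Partial inverse of a monotone operator*, Appl. Math. Optim., 10 (1983), pp. 247–265.

[19] V. Strassen, *An invariance principle for the law of the iterated logarithm*, Z. Wahrsch. Verw. Gebiete, 3 (1964), pp. 211–226.

[20] K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga, *Linear convergence and error bounds for optimization without strong convexity*, arXiv:2510.27540, 2025.

[21] Z. Xiong, *High-probability polynomial-time complexity of restarted PDHG for linear programming*, arXiv:2501.00728, 2025.

[22] M. Yan and W. Yin, *Self equivalence of the alternating direction method of multipliers*, arXiv:1407.7400, 2014.

[23] W. H. Yang and D. R. Han, *Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems*, SIAM J. Numer. Anal., 54 (2016), pp. 625–640.
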